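# Personalizing Many Decisions with Adaptive Covariates: Low Rank Does Not Turn $kd$ into $k+d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a $k$-armed linear contextual bandit with $d$ covariates, a parameter matrix of rank $r$ has about $r(k+d)$ free parameters. Hamidi, Bayati and Gupta showed that regret can be additive in $k$ and $d$ when the contexts are i.i.d. and sufficiently regular. We study contexts that may depend on past rewards, and show that the product $kd$ returns. For every polynomial scaling $k=\lceil d^{\omega}\rceil$, every fixed rank at or above a threshold depending only on $\omega$, large $d$, and every horizon $T\ge\max(k,d)^8$, the minimax regret is $\sqrt{kdT}$ up to logarithmic factors. Rank one suffices for $\omega\le1$ and rank eight for $\omega\ge6$. Our upper bound, $\tilde O(\sqrt{rkdT})$, holds for all $k,d,r,T$ and is attained by an exponential-time algorithm that aggregates row-enhanced estimates. For $\omega>1$, our lower bound embeds a Ruzsa–Szemerédi graph in a matrix of constant rank. It holds even if the matrix is incoherent, has only constantly many nonzero columns, and the contexts follow a known deterministic rule.

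## 1 Introduction

A platform that personalizes among $k$ decisions using $d$ user characteristics has $kd$ coefficients to learn. If the decisions act through a few common factors, these coefficients form a matrix of small rank $r$, and one hopes that the cost of experimentation will follow the smaller count $r(k+d)$. Hamidi, Bayati and Gupta [9] proved a result of this kind for their REAL-Bandit algorithm. They assume i.i.d. contexts, together with margin, arm-optimality, diversity and row-incoherence conditions.

As [9] points out, the literature has a second branch, in which an adversary may choose the contexts. This branch also covers feedback loops, such as covariates computed from logged outcomes. Here the value of low rank has been unclear. Optimism applied to each arm gives regret $\tilde O(d\sqrt{kT})$ [1]. SquareCB [7], run over a cover of the rank-$r$ matrices, gives $\tilde O(\sqrt{rk(k+d)T})$. For fixed $r$, the standard lower-bound constructions give only $\Omega(\sqrt{(k+d)T})$.

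We show that the answer is $\sqrt{kdT}$, up to logarithms, when $k$ is a power of $d$, the rank is a large enough constant, and the horizon is polynomially long. Against contexts fixed in advance, that rate is achievable with no rank assumption at all [6].

**Contributions.** Throughout, contexts and arm parameters lie in the unit ball and the noise is standard Gaussian.

*(1) A product lower bound for many arms.* Suppose that $d$ is large, $k\ge d^6$ and $T\ge k^8$. Then every policy has regret $\sqrt{kdT}/\mathrm{polylog}(d)$ on some matrix of rank eight. For any fixed $\eta\in(0,1]$, rank $O(\eta^{-2})$ gives the same conclusion for $k\ge d^{1+\eta}$ (Theorem 2). The hard matrices have row-incoherence at most 16, and all arms use the same constant number of covariates. So combining low rank with incoherence and shared sparsity does not help.

*(2) A matching algorithm.* We obtain regret $O(\sqrt{rkdT}\log(kT))$ for every matrix of rank at most $r$ and every adaptive context rule (Theorem 1). For fixed $r$ and $k\ge d^{1+\eta}$, this improves both upper bounds above by a polynomial factor. The algorithm knows $r$ and $T$, and its running time is exponential in $rd$.

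*(3) Few arms.* For $k\le d$ and $T\ge kd^2$, rank one already forces regret $\Omega(\sqrt{kdT})$ (Theorem 3). In this range SquareCB supplies the upper bound as well.

We do not determine the optimal dependence on $r$. The rank needed in (1) grows as $\eta\to0$, and we do not know whether it must.

**Other related literature.** The closest work on adaptivity is by Jin [11]. For adaptive menus of $K\le p$ arbitrary vectors in $\mathbb R^p$ and $T\ge p^2$, Jin finds minimax regret $K^{1/4}\sqrt{pT}$ up to logarithms. With $p=kd$ and $K=k$, this rate exceeds ours by $k^{1/4}$. The lower bound in [11] uses unrestricted menus that depend on the unknown parameter, and does not apply to our model. We share with [11] the idea of giving many experts one common confidence width and charging it to the arm played. Exponential weights over a cover of low-rank matrices appear in [15].

With i.i.d. contexts from a finite set, additive rates are known for lumpable reward matrices [13, 14], and [10] treats incoherent low-rank matrices. Lower bounds for choosing among arbitrary feature maps appear in [17]. For sparse arm parameters and regular i.i.d. contexts, [4] obtains regret polylogarithmic in $d$. With Gaussian contexts, about $\sqrt d$ samples per arm suffice to estimate the optimal value to constant accuracy [12]. Our context rules are designed to remove this advantage of detection over estimation.

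Our graph is in the tradition of Behrend [5], Ruzsa and Szemerédi [16], and Alon, Moitra and Sudakov [3]. Hiding one of many induced matchings is a familiar device in streaming lower bounds [8]. The additional requirement here is that each neighborhood be the set of maximizers of a linear function in constant dimension.

**Organization.** The model is in §2 and the algorithm in §3. The hard instances are built in §4. In §5 we state and prove the theorems using five lemmas, which are proved in the appendix.

## 2 Setting and notation

The unknown matrix $\mathbf B^\star\in\mathbb R^{k\times d}$ has rows $B_\kappa^{\star\top}$, for $\kappa\in[k]=\{1,\dots,k\}$. At time $t\in[T]$, a *context rule* produces $X_t\in\mathbb R^d$. The rule may be randomized, and may depend on $\mathbf B^\star$ and on the history $(X_{t'},\pi_{t'},y_{t'})_{t'<t}$. The policy sees $X_t$, pulls an arm $\pi_t$, and observes
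$$y_t=f_t^\star(\pi_t)+\varepsilon_t,\qquad f_t^\star(\kappa):=\langle B^\star_\kappa,X_t\rangle .$$
As in [1, 7, 11], regret is measured on the contexts that occur:
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{\kappa\in[k]}f_t^\star(\kappa)-f_t^\star(\pi_t)\Big).$$

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_{\mathbf A}^2=x^\top\mathbf Ax$, and $\|\mathbf B\|_{\infty,2}$ for the largest row norm. Following [9], a rank-$r$ matrix whose smallest nonzero singular value is $\sigma_r(\mathbf B)$ has *row-incoherence*
$$\mu(\mathbf B)=\sqrt{k/r}\;\|\mathbf B\|_{\infty,2}/\sigma_r(\mathbf B).$$
Soft thresholding is $\operatorname{soft}(x;w)=\operatorname{sign}(x)(|x|-w)_+$. The standard basis vectors of $\mathbb R^d$ are $E_1,\dots,E_d$. Logarithms are natural, and $k,d,T\ge2$.

## 3 Algorithm

Row-enhancement [9] estimates the row space of $\mathbf B^\star$ and then refits each arm by an $r$-dimensional regression. With arbitrary contexts, the row space need not be identifiable. We therefore refit each arm in every candidate subspace and hedge among the results.

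**The candidates.** Let $\mathcal V$ be a maximal $1/T$-separated set, in operator norm, of $d\times r$ matrices with orthonormal columns. Comparing volumes gives $|\mathcal V|\le(1+2T)^{dr}$. Put
$$\mathbf G_{t,\kappa}=\mathbf I_d+\sum_{t'<t:\,\pi_{t'}=\kappa}X_{t'}X_{t'}^\top,\qquad \beta=2+\sqrt{2\log(kT)+r\log(1+T)} .$$

**The aggregated estimate.** Aggregating by squared loss would incur an error of order $r(k+d)$, which exploration then multiplies by $k$. To remove the $rk$ term, we let a candidate bet against our forecast only when the forecast lies outside that candidate's confidence interval. We choose the forecast so that the bets cancel, as in defensive forecasting [18].

> **Algorithm 1** Hedged row-enhancement
>
> **Input:** arm $\kappa$, context $X_t$, the history, and positive weights $W_t(\mathbf V)$.
>
> 1. For each $\mathbf V\in\mathcal V$, let $\hat\vartheta$ minimize $\|\vartheta\|^2+\sum_{t'<t:\,\pi_{t'}=\kappa}(y_{t'}-\langle\mathbf V\vartheta,X_{t'}\rangle)^2$ over $\mathbb R^r$. Let $f_t^{\mathbf V}(\kappa)$ be $\langle\mathbf V\hat\vartheta,X_t\rangle$ clipped to $[-1,1]$.
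> 2. Set $w_t(\kappa)=\beta\|X_t\|_{\mathbf G_{t,\kappa}^{-1}}+1/T$.
> 3. Let $\hat f_t(\kappa)$ be the smallest $f\in[-1,1]$ with $\sum_{\mathbf V}W_t(\mathbf V)\operatorname{soft}(f_t^{\mathbf V}(\kappa)-f;w_t(\kappa))=0$.
> 4. Set $\Delta_t^{\mathbf V}(\kappa)=\operatorname{soft}(f_t^{\mathbf V}(\kappa)-\hat f_t(\kappa);w_t(\kappa))$.

The sum in step 3 is continuous in $f$, nonnegative at $-1$ and nonpositive at $1$, so the root exists.

**The bandit algorithm.** We apply inverse-gap weighting [2, 7] to an optimistic index. Let $\Lambda=20\log(|\mathcal V|T^2)+12$ and $\gamma=\sqrt{kT/\Lambda}$.

> **Algorithm 2** Hedged row-enhancement bandit
>
> Set $W_1(\mathbf V)=1/|\mathcal V|$. For $t=1,\dots,T$:
>
> 1. Observe $X_t$ and run Algorithm 1 for every arm.
> 2. Put $I_t(\kappa)=\hat f_t(\kappa)+2w_t(\kappa)$, and let $\hat\kappa$ maximize $I_t$.
> 3. For $\kappa\ne\hat\kappa$, put $p_t(\kappa)=1/[k+\gamma(I_t(\hat\kappa)-I_t(\kappa))]$. Give $\hat\kappa$ the remaining probability.
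> 4. Pull $\pi_t\sim p_t$, observe $y_t$, and set
> $$W_{t+1}(\mathbf V)=W_t(\mathbf V)\exp\Big(\tfrac1{10}\Delta_t^{\mathbf V}(\pi_t)\big(y_t-\hat f_t(\pi_t)\big)-\tfrac9{200}\Delta_t^{\mathbf V}(\pi_t)^2\Big).$$

**Remark 1.** If $\mathbf B^\star$ has at most $r$ nonzero columns, $\mathcal V$ can be replaced by the $\binom dr$ coordinate frames. The proof is unchanged, and the algorithm then runs in polynomial time for fixed $r$.

## 4 Hard instances

Both lower bounds come from a game in which the player must learn many small regressions, without being able to tell which of them matter.

**Definition 4.1 (Probing game).** A finite set $\mathcal E$ of *cells* is split into $D$ classes. A fixed schedule offers a set $\mathcal E_t\subseteq\mathcal E$ at each time $t\in[T]$. No $\mathcal E_t$ contains two cells of one class. Every class is offered at exactly $\tau$ times, and all cells are offered equally often.

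One class, chosen uniformly at random, is *live*. Its cells carry independent vectors
$$u_e\sim\mathcal N(0,\sigma^2\mathbf I_\ell),\qquad \sigma^2=\frac{\ell|\mathcal E|}{100\,T}.$$
At time $t$, each offered cell receives a unit vector $\xi_{t,e}\in\mathbb R^\ell$, its *probe*. The player sees the probes, then picks one offered cell or passes. It observes $y_t=\langle u_e,\xi_{t,e}\rangle+\varepsilon_t$ if it picked a live cell $e$, and $y_t=\varepsilon_t$ otherwise. The $\varepsilon_t$ are independent standard Gaussians.

For every cell, live or not, define
$$\boldsymbol\Sigma_{t,e}=\Big(\sigma^{-2}\mathbf I_\ell+\sum\xi_{t',e}\xi_{t',e}^\top\Big)^{-1},\qquad \hat u_{t,e}=\boldsymbol\Sigma_{t,e}\sum\xi_{t',e}\,y_{t'},$$
where the sums run over earlier picks of $e$. The probes are generated from the observed history and fresh randomness alone, and satisfy
$$\langle\xi_{t,e},\hat u_{t,e}\rangle=0,\qquad \mathbb E\big[\xi_{t,e}\xi_{t,e}^\top\mid\text{history before }t\big]\preceq\tfrac2\ell\,\mathbf I_\ell. \tag{1}$$

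When a live cell $e$ is offered, the player makes a *mistake* if it picks $e$ and $\langle u_e,\xi_{t,e}\rangle\le-\sigma/2$, or if it does not pick $e$ and $\langle u_e,\xi_{t,e}\rangle\ge\sigma/2$.

The orthogonality in (1) makes every observation have predictive mean zero, whichever class is live. Lemma 3 shows that a constant fraction of the $\tau$ opportunities then result in mistakes. For a product lower bound we need $\ell|\mathcal E|\approx kd$ and $\tau\approx T$.

**Few arms.** Let $k'=\min(k-1,\lfloor d/2\rfloor)$. Each of the first $k'$ arms is a cell, forms its own class, and is always offered. Thus $D=|\mathcal E|=k'$ and $\tau=T$, and we take $\ell=d$. The row of the live arm $e$ is $u_e$, and all other rows are zero. The context $X_t$ serves as the probe of every cell. It is uniform on the unit sphere of the orthogonal complement of $\hat u_{t,1},\dots,\hat u_{t,k'}$. This complement has dimension at least $d/2$, so (1) holds.

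**The shortlist graph.** When $k\gg d$, a context cannot be orthogonal to the estimates of all arms. We instead use about $kd$ cells of dimension two. Each context will single out a *shortlist* of arms, with all others clearly inferior. Nearly $k$ arms will carry live cells, up to logarithms. Yet whenever the live class is offered, the shortlist must contain only one of them.

Fix integers $\rho,n\ge1$ and $b\ge2$. Put
$$N=\rho n,\qquad m=b^N,\qquad Q=8N^3b^2,$$
and let $Y$ be a positive multiple of $Q^{2n}$. Define the boxes
$$\mathcal Z=\{0,\dots,b-1\}^N,\quad \mathcal A=\{0,\dots,Nb-1\}^N,\quad \mathcal D=\{0,\dots,(N+1)b-1\}^N,$$
so that $\mathcal Z+\mathcal A\subseteq\mathcal D$. Index their coordinates by $(j,l)\in[\rho]\times\{0,\dots,n-1\}$. For $\alpha\in\mathcal A$ and $\delta\in\mathcal D$, set
$$\overline\alpha_j=\sum_l\alpha_{j,l}Q^l,\qquad \underline\delta_j=\sum_l\delta_{j,l}Q^{n-1-l},\qquad \alpha*\delta=4\sum_{j=1}^\rho\overline\alpha_j\,\underline\delta_j .$$
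When $\alpha*\delta$ is expanded in powers of $Q$, each coefficient is less than $4N\cdot Nb\cdot(N+1)b\le Q$. These coefficients are therefore its base-$Q$ digits. Writing $\psi(x)=\lfloor x/Q^{n-1}\rfloor$, we get
$$0\le\alpha*\delta<Y,\qquad \psi(\alpha*\delta)\equiv4\langle\alpha,\delta\rangle\pmod Q. \tag{2}$$
So a sum of only $\rho$ products stores an $N$-dimensional inner product in one digit. This is what keeps the rank constant.

The sets of *profiles* and *main arms* are
$$\mathcal I=\mathcal A\times\{0,\dots,Y-1\},\qquad \mathcal K=\mathcal D\times\{0,\dots,2Y-1\}.$$
The shortlist of a profile $i=(\alpha,a)$ is
$$\mathcal C(i)=\{(\delta,v)\in\mathcal K: v=a+\alpha*\delta\}.$$
It has $|\mathcal D|\ge2$ elements. Each $z\in\mathcal Z$ assigns to $i$ an arm of $\mathcal C(i)$ and a color:
$$\kappa_z(i)=\big(z+\alpha,\;a+\alpha*(z+\alpha)\big),\qquad c_z(i)=\big(\psi(a)+4\langle\alpha,z\rangle+2\|\alpha\|^2\big)\bmod Q .$$
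For fixed $i$, the arms $\kappa_z(i)$ are distinct. Lemma 4 shows that, for fixed $z$, the pairs $(i,\kappa_z(i))$ of one color form an induced matching.

**Many arms.** We take $n,b,Y$ from Lemma 5, which ensures that the construction fits in $k$ arms and $d$ covariates. Let $T_0$ be the largest multiple of $|\mathcal I|$ not exceeding $T$. During the first $T_0$ rounds, the profile $i_t$ cycles through $\mathcal I$. Afterwards the contexts are zero.

The game has horizon $T_0$ and cells $\mathcal E=\mathcal I\times\mathcal Z$. Cell $(i,z)$ belongs to class $(z,c_z(i))$ and is offered when $i_t=i$. Pulling $\kappa_z(i_t)$ counts as picking $(i_t,z)$, and any other pull counts as a pass. With $\ell=2$, Lemma 4 gives
$$D=mQ,\qquad \tau=T_0/Q,\qquad \sigma^2=|\mathcal I|m/(50T_0).$$
The probe $\xi_{t,e}$ is $\hat u_{t,e}/\|\hat u_{t,e}\|$ rotated by a right angle, or $(1,0)$ if $\hat u_{t,e}=0$. It satisfies (1). Put
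$$\nu=\rho+2,\qquad r=\tbinom{\nu+1}2+2,\qquad \Gamma=(4\nu Y)^{-2},\qquad h=\sigma\sqrt{2\log(100k)} .$$

For a main arm $\kappa=(\delta,v)$ and a profile $i=(\alpha,a)$, define
$$\phi_\kappa=\Big(\frac v{2Y},\,1,\,\Big(\frac{\underline\delta_j}{Q^n}\Big)_{j\le\rho}\Big),\qquad \chi_i=\Big(1,\,-\frac a{2Y},\,\Big(-\frac{4\overline\alpha_jQ^n}{2Y}\Big)_{j\le\rho}\Big).$$
Both lie in $[-1,1]^\nu$, because $\underline\delta_j$ and $4\overline\alpha_j$ are less than $Q^n$. Moreover,
$$\langle\phi_\kappa,\chi_i\rangle=\frac{v-a-\alpha*\delta}{2Y}. \tag{3}$$

The first $r-2$ covariates form the *public block*. We identify it isometrically with the symmetric $\nu\times\nu$ matrices. Its coordinates are the diagonal entries and $\sqrt2$ times the entries above the diagonal, with the $(1,1)$ entry first. Each class $(z,\lambda)$ receives its own block of two further covariates. In the following definitions, unspecified entries are zero.

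- *Contexts.* The public block of $X_t$ is $\chi_{i_t}\chi_{i_t}^\top/(2\nu)$. For every $z$, block $(z,c_z(i_t))$ is $2h\,\xi_{t,(i_t,z)}$.
- *Main arms.* The public block of row $\kappa$ is $-\phi_\kappa\phi_\kappa^\top/(2\nu)$. If $(z,\lambda)$ is live and $c_z(i)=\lambda$, then row $\kappa_z(i)$ has $u_{(i,z)}/(2h)$ in block $(z,\lambda)$. These rows are distinct by Lemma 4.
- *Padding arms.* Let $J$ consist of the $r$ coordinates in the public and live blocks. The remaining $k-|\mathcal K|$ rows cycle through the $2r$ vectors $-E_1/2\pm E_j/8$, with $j\in J$ in increasing order.

The padding arms serve only to make the matrix incoherent.

## 5 Analysis

We use the following assumptions.

**Assumption 1 (Parameter set).** $\operatorname{rank}(\mathbf B^\star)\le r\le d$ and $\|\mathbf B^\star\|_{\infty,2}\le1$.

**Assumption 2 (Contexts and noise).** $\|X_t\|\le1$ for all $t$. Given the history, $X_t$ and $\pi_t$, the noise $\varepsilon_t$ is $\mathcal N(0,1)$.

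Let $\mathfrak R(k,d,r,T)$ be the infimum over policies of the supremum of $R_T$ over all matrices and context rules satisfying these assumptions.

**Theorem 1.** *Under Assumptions 1–2, Algorithm 2 satisfies $R_T\le C\sqrt{rkdT}\log(kT)$, where $C$ is a numerical constant.*

**Theorem 2.** *For each integer $\rho\ge1$, let $r_\rho=\binom{\rho+3}2+2$. There are constants $C_\rho,d_\rho$ such that the following holds whenever*
$$d\ge d_\rho,\qquad k\ge d^{1+5/\rho},\qquad T\ge k^8 .$$
*There is a deterministic context rule, not depending on $\mathbf B^\star$, against which every policy has*
$$R_T\ge\frac{\sqrt{kdT}}{(\log d)^{C_\rho}}$$
*for some $\mathbf B^\star$. Assumptions 1–2 hold, $\mathbf B^\star$ has rank $r_\rho$ and exactly $r_\rho$ nonzero columns, and $\mu(\mathbf B^\star)\le16$.*

**Theorem 3.** *If $T\ge\min(k,d)\,d^2$, then $\mathfrak R(k,d,1,T)\ge\frac1{200}\sqrt{\min(k,d)\,dT}$.*

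**Corollary 1.** *Fix $\omega>0$ and let $k=\lceil d^\omega\rceil$. If $\omega\le1$, fix any $r\ge1$. If $\omega>1$, fix any $r\ge r_\rho$, where $\rho=\lceil5/(\omega-1)\rceil$. There is $C=C(\omega,r)$ such that, for all sufficiently large $d$ and all $T\ge\max(k,d)^8$,*
$$\frac{\sqrt{kdT}}{(\log d)^C}\le\mathfrak R(k,d,r,T)\le C\sqrt{kdT}\log T .$$

The corollary is immediate from the three theorems. Note that $r_1=8$.

**Remark 2.** A slightly weaker lower bound needs no relation between $k$ and $d$. If $k<d^{1+5/\rho}$, then $\min(k,d)\ge kd^{-5/\rho}$. Theorems 2 and 3 therefore give $\mathfrak R(k,d,r_\rho,T)\ge d^{-3/\rho}\sqrt{kdT}$ for all $k\ge2$, provided that $d$ is large in terms of $\rho$ and $T\ge\max(k,d)^8$.

**Remark 3.** In Theorem 2, a policy that is told the relevant covariates has regret $O(r_\rho\sqrt{kT}\log(kT))$, by Theorem 1 in dimension $r_\rho$. That information has only $O(\log d)$ bits. Withholding it multiplies the worst-case regret by $\sqrt d$, up to logarithms.

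The proofs rest on five lemmas. The first two concern Algorithm 2 under Assumptions 1–2.

**Lemma 1.** *There is $\mathbf V_0\in\mathcal V$, depending only on $\mathbf B^\star$, such that with probability at least $1-1/T$,*
$$|f_t^{\mathbf V_0}(\kappa)-f_t^\star(\kappa)|\le w_t(\kappa)\quad\text{for all }\kappa\in[k] \tag{4}$$
*holds at every time $t\le T$. On every path, $\sum_tw_t(\pi_t)\le1+\beta\sqrt{2kdT\log(1+T)}$.*

**Lemma 2.** *For this $\mathbf V_0$, we have $\mathbb E\sum_t\Delta_t^{\mathbf V_0}(\pi_t)^2\le\Lambda$.*

**Lemma 3.** *In a probing game with $T\ge\ell^2|\mathcal E|^2/D$, every player makes at least $0.19\,\tau$ mistakes in expectation.*

**Lemma 4.** *Fix $z\in\mathcal Z$. Each color of $c_z$ is taken by exactly $|\mathcal I|/Q$ profiles. If $c_z(i)=c_z(i')$ and $\kappa_z(i')\in\mathcal C(i)$, then $i=i'$.*

**Lemma 5.** *Fix $\rho$. For all sufficiently large $d$ and all $k\ge d^{1+5/\rho}$, there are $n,b,Y$ with*
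$$4mQ\le d,\qquad m\ge\frac d{(\log d)^{C}},\qquad Q\le(\log d)^{C},\qquad \frac k{24}\le|\mathcal I|\le|\mathcal K|\le\frac k2,$$
*where $C$ depends only on $\rho$.*

*Proof of Theorem 1.* Condition on the history and $X_t$, and suppose that (4) holds at time $t$. Drop the index $t$, and write $\Delta=\Delta^{\mathbf V_0}$ and $A=\sum_\kappa p(\kappa)\Delta(\kappa)^2$. By (4) and the definition of soft thresholding,
$$|f^\star(\kappa)-\hat f(\kappa)|\le|\Delta(\kappa)|+2w(\kappa). \tag{5}$$
Since $p(\hat\kappa)\ge1/k$, every arm satisfies $1/p(\kappa)\le k+\gamma(I(\hat\kappa)-I(\kappa))$. For an optimal arm $\kappa^*$, (5) and the AM–GM inequality give
$$f^\star(\kappa^*)\le I(\kappa^*)+\frac1{\gamma p(\kappa^*)}+\frac\gamma4p(\kappa^*)\Delta(\kappa^*)^2\le I(\hat\kappa)+\frac k\gamma+\frac{\gamma A}4 .$$
We also have $\sum_\kappa p(\kappa)(I(\hat\kappa)-I(\kappa))\le k/\gamma$ and $\sum_\kappa p(\kappa)|\Delta(\kappa)|\le1/\gamma+\gamma A/4$. So (5) yields
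$$\sum_\kappa p(\kappa)f^\star(\kappa)\ge I(\hat\kappa)-\frac{k+1}\gamma-\frac{\gamma A}4-4\sum_\kappa p(\kappa)w(\kappa).$$
The conditional regret is thus at most $3k/\gamma+\gamma A/2+4\sum_\kappa p(\kappa)w(\kappa)$.

Rounds in which (4) fails contribute at most $2T\cdot(1/T)=2$ in expectation. Summing over $t$ and applying Lemmas 1 and 2,
$$R_T\le\tfrac72\sqrt{kT\Lambda}+4\beta\sqrt{2kdT\log(1+T)}+6 .$$
Finally, $\Lambda=O(rd\log T)$ and $\beta=O(\sqrt{r\log(kT)})$. $\square$

*Proof of Theorem 2.* Use the many-arms instance with the parameters of Lemma 5, and let $r=r_\rho$. It needs $r-2+2mQ\le d$ covariates and has at least $k/2$ padding arms. We have $T_0\ge T/2$. Lemma 3 applies because $\ell^2|\mathcal E|^2/D=4|\mathcal I|^2m/Q\le k^3\le T_0$.

*Step 1: scales.* Let $M=\lceil\sigma\tau/\Gamma\rceil$. Since $2Ym\le|\mathcal K|\le k/2$, we have $\Gamma\ge m^2/(\nu k)^2$. Also $\sigma^2T_0\le km$ and $\sigma\le m^{1/2}k^{-7/2}$. Therefore
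$$\sigma/\Gamma\le\nu^2k^{-3/2},\qquad \sigma^2m\le k^{-5},\qquad \sigma^2M\le\sigma^2+\frac{\sigma km}\Gamma\le\sigma^2+\nu^2k^{-1/2}.$$
Recall that $h^2=2\sigma^2\log(100k)$. For large enough $d_\rho$ it follows that
$$h\le\Gamma/2,\qquad 4h^2m\le3/4,\qquad h\sqrt M\le1/50. \tag{6}$$

*Step 2: the instance is admissible.* Call a draw of the live class and its vectors *good* if $\|u_e\|\le h$ for every live cell. In dimension two, $\mathbb P(\|u_e\|>h)=\exp(-h^2/(2\sigma^2))=1/(100k)$. There are at most $k$ live cells, so the draw is good with probability at least $0.99$.

The public blocks of contexts and main arms have norm at most $1/2$. Hence $\|X_t\|^2\le1/4+4h^2m\le1$, and for a good draw every row has norm at most one.

All rows are supported on $J$. Each padding vector is used at least $k/(8r)$ times. The outer products of the two vectors $-E_1/2\pm E_j/8$ sum to at least $E_jE_j^\top/32$. Thus
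$$\mathbf B^{\star\top}\mathbf B^\star\succeq\frac k{256r}\sum_{j\in J}E_jE_j^\top .$$
So the rank and the number of nonzero columns both equal $r$, and $\mu(\mathbf B^\star)\le16$ for a good draw.

*Step 3: the rewards.* Split each mean reward into a *baseline*, contributed by the public block, and a *signal*, contributed by the live block. The baseline depends only on the profile and the arm. By (3), for a main arm it equals
$$-\Gamma\,(v-a-\alpha*\delta)^2 .$$
For a padding arm it is at most $-\frac1{4\nu}+\frac{\sqrt2}{16\nu}\le-\Gamma$. So the baseline is zero on $\mathcal C(i_t)$ and at most $-\Gamma$ elsewhere.

Let $(z,\lambda)$ be live. If $c_z(i_t)\ne\lambda$, all signals vanish. If $c_z(i_t)=\lambda$, Lemma 4 shows that the only shortlisted arm that can have a nonzero signal is $\kappa_z(i_t)$. Its signal is $\langle u_e,\xi_{t,e}\rangle$, with $e=(i_t,z)$. In both cases some shortlisted arm has mean zero. For a good draw, every signal has absolute value at most $h$. By (6), each arm off the shortlist then has mean at most $-\Gamma/2$.

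*Step 4: limiting pulls off the shortlist.* Fix a policy $\pi$. Let $\pi'$ follow $\pi$ until $\pi$ is about to make its $(M+1)$-st pull off the shortlist. From then on, $\pi'$ pulls only shortlisted arms. Run both policies with the same randomness for $T_0$ rounds. Let $K\le\tau$ count the mistakes of $\pi'$, in the sense of Definition 4.1.

For a good draw, the realized regret of $\pi$ is at least $\sigma K/2$. Indeed, if $\pi$ makes more than $M$ pulls off the shortlist, its regret is at least $M\Gamma/2\ge\sigma\tau/2$. Otherwise the two policies coincide, and by Step 3 each mistake costs at least $\sigma/2$.

*Step 5: comparison with the game.* Consider an ideal experiment in which the signal is removed from all rewards off the shortlist. By Step 3, after the known baseline is subtracted, this is exactly the probing game, with $\pi'$ as the player. Lemma 3 and Step 2 give
$$\mathbb E_{\rm ideal}[K\,\mathbb I(\text{good})]\ge0.18\,\tau .$$
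Fix a good draw. Under $\pi'$, the real and ideal reward means differ on at most $M$ pulls, each time by at most $h$. The KL divergence between the two transcript laws is therefore at most $Mh^2/2$. By Pinsker's inequality and (6), their total variation distance is at most $1/100$. Hence $\mathbb E_{\rm real}[K\,\mathbb I(\text{good})]\ge0.17\,\tau$.

By Step 4, some good draw gives
$$R_T\ge\frac{\sigma\tau}{12}=\frac1{12Q}\sqrt{\frac{|\mathcal I|mT_0}{50}}\ge\frac{\sqrt{kmT}}{600\,Q}.$$
The bounds on $m$ and $Q$ in Lemma 5 complete the proof. $\square$

*Proof of Theorem 3.* Use the few-arms instance, in which pulling one of the last $k-k'$ arms is a pass. Lemma 3 applies because $\ell^2|\mathcal E|^2/D=d^2k'\le T$. Only one row is nonzero, so every mistake costs at least $\sigma/2$.

The live row satisfies $\mathbb E\|u_e\|^2=d\sigma^2\le1/100$. It therefore has norm at most one with probability at least $0.99$. Discarding the other draws removes at most $0.01T$ expected mistakes. So some admissible matrix has
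$$R_T\ge0.18\,T\cdot\sigma/2=0.009\sqrt{k'dT}.$$
The claim follows from $k'\ge\min(k,d)/3$. $\square$

## Appendix: Proofs of the lemmas

*Proof of Lemma 1.* Write $B_\kappa^\star=\mathbf V^\star U_\kappa$, where $\mathbf V^\star\in\mathbb R^{d\times r}$ has orthonormal columns and $\|U_\kappa\|\le1$. Choose $\mathbf V_0\in\mathcal V$ within operator distance $1/T$ of $\mathbf V^\star$, and put $\tilde X_t=\mathbf V_0^\top X_t$. Fix an arm $\kappa$. Then $f_t^\star(\kappa)=\langle U_\kappa,\tilde X_t\rangle+\zeta_t$, with $|\zeta_t|\le1/T$.

Below, sums run over the pulls of $\kappa$ before time $t$. Let $\mathbf H=\mathbf I_r+\sum\tilde X_{t'}\tilde X_{t'}^\top=\mathbf V_0^\top\mathbf G_{t,\kappa}\mathbf V_0$. The ridge estimate satisfies
$$\mathbf H(\hat\vartheta-U_\kappa)=-U_\kappa+\sum\tilde X_{t'}\zeta_{t'}+\sum\tilde X_{t'}\varepsilon_{t'} .$$
In the norm $\|\cdot\|_{\mathbf H^{-1}}$, the first term is at most one. The second is at most $(\sum\zeta_{t'}^2)^{1/2}\le1$.

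For the third we use [1, Theorem 1]. For predictable regressors and conditionally 1-sub-Gaussian noise, it states that with probability at least $1-q$, simultaneously for all $t$,
$$\Big\|\sum\tilde X_{t'}\varepsilon_{t'}\Big\|_{\mathbf H^{-1}}^2\le2\log(1/q)+\log\det\mathbf H .$$
Take $q=1/(kT)$ and a union bound over arms. Since $\log\det\mathbf H\le r\log(1+T)$, we obtain $\|\hat\vartheta-U_\kappa\|_{\mathbf H}\le\beta$ for all $t$ and $\kappa$.

With $\mathbf G=\mathbf G_{t,\kappa}$, the matrix $\mathbf G^{1/2}\mathbf V_0\mathbf H^{-1}\mathbf V_0^\top\mathbf G^{1/2}$ is an orthogonal projection. Hence $\|\tilde X_t\|_{\mathbf H^{-1}}\le\|X_t\|_{\mathbf G^{-1}}$. Cauchy–Schwarz now gives (4), because clipping cannot increase the error.

For the last claim, use $x\le2\log(1+x)$ on $[0,1]$ and the matrix determinant lemma:
$$\sum_t\|X_t\|^2_{\mathbf G_{t,\pi_t}^{-1}}\le2\sum_\kappa\log\det\mathbf G_{T+1,\kappa}\le2kd\log(1+T).$$
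Then apply Cauchy–Schwarz over $t$. $\square$

*Proof of Lemma 2.* Write $\Delta_t^{\mathbf V}=\Delta_t^{\mathbf V}(\pi_t)$ and $g_t=f_t^\star(\pi_t)-\hat f_t(\pi_t)$. Both have absolute value at most two. Given the history, $X_t$ and $\pi_t$, the expected ratio $W_{t+1}(\mathbf V)/W_t(\mathbf V)$ is
$$\exp\Big(\frac{\Delta_t^{\mathbf V}g_t}{10}-\frac{(\Delta_t^{\mathbf V})^2}{25}\Big)\le1+\frac{\Delta_t^{\mathbf V}g_t}{10}.$$
Here we used $\exp(x-x^2)\le1+x$ for $x\ge-1/2$. Algorithm 1 ensures that $\sum_{\mathbf V}W_t(\mathbf V)\Delta_t^{\mathbf V}=0$. So the total weight is a supermartingale starting at one. By Markov's inequality, $W_{T+1}(\mathbf V_0)\le T$ with probability at least $1-1/T$.

Put $\Delta_t=\Delta_t^{\mathbf V_0}$. The variable $\exp(-\sum_t\Delta_t\varepsilon_t/10-\sum_t\Delta_t^2/200)$ has mean one. Thus, with probability at least $1-1/T$,
$$\tfrac1{10}\sum_t\Delta_t\varepsilon_t\ge-\tfrac1{200}\sum_t\Delta_t^2-\log T .$$

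When (4) holds, $\Delta_tg_t\ge\Delta_t^2$. To see this for $\Delta_t>0$, note that $g_t\ge f_t^{\mathbf V_0}(\pi_t)-w_t(\pi_t)-\hat f_t(\pi_t)=\Delta_t$. The case $\Delta_t<0$ is symmetric.

Combining the three events, with probability at least $1-3/T$,
$$\log T\ge\log W_{T+1}(\mathbf V_0)\ge-\log|\mathcal V|+\Big(\frac1{10}-\frac9{200}-\frac1{200}\Big)\sum_t\Delta_t^2-\log T .$$
This says that $\sum_t\Delta_t^2\le20\log(|\mathcal V|T^2)$. The sum never exceeds $4T$, so the remaining event adds at most 12 to its expectation. $\square$

*Proof of Lemma 3.* By conditioning on its random seed, we may take the player to be deterministic. Let $P_j$ be the law of the transcript when class $j$ is live, averaged over the vectors $u_e$. Let $P_0$ be the law under the same player and probe rule when all observations are pure noise. Let $n_e$ be the total number of picks of $e$, so that $\sum_en_e\le T$. Put $s_{t,e}^2=\xi_{t,e}^\top\boldsymbol\Sigma_{t,e}\xi_{t,e}\le\sigma^2$.

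*The live class stays hidden.* Probes and choices depend on the vectors $u_e$ only through past observations. They therefore contribute no factor depending on these vectors to the likelihood. Given that $j$ is live, and given the transcript up to and including the choice at time $t$, each cell $e$ of class $j$ thus has $u_e\sim\mathcal N(\hat u_{t,e},\boldsymbol\Sigma_{t,e})$. If $e$ is offered, (1) gives the conditional law
$$\langle u_e,\xi_{t,e}\rangle\sim\mathcal N(0,s_{t,e}^2). \tag{7}$$
A pick of $e$ consequently returns $\mathcal N(0,1+s_{t,e}^2)$ under $P_j$, and $\mathcal N(0,1)$ under $P_0$. All other conditional laws agree. For $x\ge0$,
$$\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(0,1+x)\big)=\tfrac12\Big(\log(1+x)-\frac x{1+x}\Big)\le\frac{x^2}4 .$$
The chain rule gives $\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{\sigma^4}4\sum_e\mathbb E_0n_e\le\sigma^4T/4$. By Pinsker's and Jensen's inequalities and the hypothesis on $T$,
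$$\frac1D\sum_j\mathrm{TV}(P_0,P_j)\le\sqrt{\frac{\sigma^4T}{8D}}\le\frac1{100}. \tag{8}$$

*Most probes remain uncertain.* Call an offer $(t,e)$ *resolved* if $s_{t,e}^2<\sigma^2/2$. We have $0\preceq\sigma^2\mathbf I_\ell-\boldsymbol\Sigma_{t,e}\preceq\sigma^4\sum\xi_{t',e}\xi_{t',e}^\top$, where the sum is over earlier picks of $e$. So (1) gives $\mathbb E_0[\sigma^2-s_{t,e}^2]\le2\sigma^4\,\mathbb E_0n_e/\ell$. By Markov's inequality, the offer is resolved with $P_0$-probability at most $4\sigma^2\,\mathbb E_0n_e/\ell$.

Each cell is offered $\tau D/|\mathcal E|$ times. The expected number of resolved offers under $P_0$ is therefore at most
$$\frac{\tau D}{|\mathcal E|}\cdot\frac{4\sigma^2T}\ell=\frac{\tau D}{25}.$$
Within one class this count lies in $[0,\tau]$. By (8), the expected number of resolved offers of the live class in the actual game is at most $\tau/25+\tau/100=\tau/20$.

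At an unresolved offer of a live cell, (7) shows that every choice is a mistake with conditional probability at least $\mathbb P(\mathcal N(0,1)\ge1/\sqrt2)>1/5$. The expected number of mistakes is thus at least $\frac15\cdot\frac{19}{20}\tau=0.19\,\tau$. $\square$

*Proof of Lemma 4.* Since $Q^n$ divides $Y$, the residue $\psi(a)\bmod Q$ is equidistributed over $a\in\{0,\dots,Y-1\}$. This proves the first claim.

For the second, write $i=(\alpha,a)$, $i'=(\alpha',a')$ and $\kappa_z(i')=(\delta,v)$. Then $\delta=z+\alpha'$ and
$$v=a+\alpha*\delta=a'+\alpha'*\delta .$$
We always have $\psi(x+x')-\psi(x)-\psi(x')\in\{0,1\}$. Applying $\psi$ and using (2), we find $\theta,\theta'\in\{0,1\}$ with
$$\psi(a)+4\langle\alpha,\delta\rangle+\theta\equiv\psi(a')+4\langle\alpha',\delta\rangle+\theta'\pmod Q .$$
Substituting $\delta=z+\alpha'$ and the definition of the colors turns this into
$$c_z(i)-2\|\alpha\|^2+4\langle\alpha,\alpha'\rangle+\theta\equiv c_z(i')+2\|\alpha'\|^2+\theta'\pmod Q .$$
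The colors agree, so $2\|\alpha-\alpha'\|^2\equiv\theta-\theta'\pmod Q$. The left side is an even integer between $0$ and $2N^3b^2=Q/4$. The right side is $-1$, $0$ or $1$. Hence $\alpha=\alpha'$, and then $a=a'$. $\square$

*Proof of Lemma 5.* Take $b=\lceil(\log d)^{10\rho}\rceil$, and let $n$ be the largest integer for which $4mQ\le d$. For large $d$ we have $n\ge1$. Since $b^N\le d$, we also have $\max(N+1,8)\le\log d\le b^{1/(10\rho)}$. Consequently,
$$Q\le(\log d)^4b^2\le b^{2+0.4/\rho}.$$
Increasing $n$ by one multiplies $m$ by $b^\rho$ and $Q$ by at most eight. Maximality therefore gives $m>d/(32b^\rho Q)$. This proves the bounds on $m$ and $Q$.

Next, $|\mathcal D|=(N+1)^Nm\le m^{1+0.1/\rho}$ and $Q^{2n}=Q^{2N/\rho}\le m^{4.8/\rho}$. Thus
$$4|\mathcal D|Q^{2n}\le(4m)^{1+5/\rho}\le d^{1+5/\rho}\le k .$$
We may therefore let $Y$ be the largest positive multiple of $Q^{2n}$ with $|\mathcal K|=2Y|\mathcal D|\le k/2$. Then $|\mathcal K|>k/4$. Finally, $|\mathcal I|=|\mathcal K|/\big(2(1+1/N)^N\big)$, which lies between $k/24$ and $|\mathcal K|$. $\square$
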